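\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\uS}{\underline{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\title{The best possible risk improvement at homogeneity\\
for an ordered exponential scale parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimation of the $i$-th of $k$ ordered exponential scale parameters under
the linex loss. We ask how small the risk at equal scales can be for an estimator that is
nowhere worse than the usual one. Let $a$ be the size of the $i$-th sample, let $\ell$ and
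$r$ be the total sample sizes below and above it, and put $N=\ell r/\{a(\ell+r)\}$. For
large $N$, a preliminary test estimator dominates the usual estimator, and its risk at
equal scales exceeds that of the fully pooled estimator by an amount exponentially small
in $N$. A lower bound for all estimators matches the first two terms of the exponent,
which have orders $N$ and $\sqrt{N\log N}$, uniformly in $k$ and the sample sizes. When
the total size $n$ satisfies $n/a\to\infty$, this gives a sharp threshold for
$\min\{\ell,r\}$, of order $a\log(n/a)$. Above it, domination is compatible with full
pooled efficiency at equal scales. Below it, that efficiency must tend to zero. Both
known and unknown location parameters are treated.

\medskip
\noindent\textbf{Keywords}: Decision theory; Order restriction; Linex loss;
Constrained risk bound; Preliminary test estimator; Large deviations.
\end{abstract}

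\section{Introduction}

A product that passes through several design stages is expected to have a mean life that
does not decrease from one stage to the next. If the design changes had no effect, the
mean life at any stage would best be estimated by pooling all the data. If they had a
large effect, pooling can be much worse than using the data of that stage alone. The
order restriction allows some of the benefit of pooling to be obtained without this
danger, and it is natural to ask how much. General accounts of order restricted
estimation are given by \citet{barlow} and \citet{vaneeden}.

For $j=1,\ldots,k$, with $k\ge2$, suppose that independent random samples
$X_{j1},\ldots,X_{jn_j}$ are observed from the densities
\begin{equation}
f_j(x)=\sigma_j^{-1}\exp\{-(x-\mu_j)/\sigma_j\},\qquad x>\mu_j,
\end{equation}
where $\us=(\sigma_1,\ldots,\sigma_k)$ lies in
$\Theta=\{0<\sigma_1\le\cdots\le\sigma_k\}$. An estimate $\delta$ of $\sigma_i$ incurs
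the loss $L(\delta/\sigma_i)$, where
\begin{equation}
L(t)=e^{p(t-1)}-p(t-1)-1
\end{equation}
is the linex loss \citep{zellner} with a fixed $p\ne0$.

Under squared error, improved estimators of ordered exponential or gamma scales were
obtained by \citet{kaur}, \citet{vms} and \citet{misra}. General models and losses were
treated by \citet{hwang}, \citet{ks} and \citet{garg}, and recent work on two populations
includes \citet{mp} and \citet{mondal}. The work closest to ours is that of \citet{kp}.
They used the method of \citet{bz} to improve upon the best scale equivariant estimator
(BSEE) and the best affine equivariant estimator (BAEE) under (1.2), and they simulated
the percentage relative risk improvement (PRRI) for $k=2$. These papers give sufficient
conditions for improvement. To our knowledge, the largest possible improvement has not
been determined.

We study this question at equal scales. It is a problem of doing well on a submodel
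subject to a bound on the maximum risk, a formulation due to \citet{hl} and
\citet{bickel83,bickel84}; see \citet{aks} for recent work. In the basic normal version
of that problem, every gain on the submodel raises the maximum risk. Here no increase is
allowed.

Write $a=n_i$, $\ell=\sum_{j<i}n_j$, $r=\sum_{j>i}n_j$, $n=\ell+a+r$ and
$N=\ell r/\{a(\ell+r)\}$. Suppose that the locations are known, and let $\rho_q$ be the
risk of the BSEE based on $q$ observations. Among estimators with risk at most $\rho_a$
throughout $\Theta$, let $M$ be the smallest risk that can be guaranteed at equal scales.
Our main result (Theorem \ref{main}) is that, as $N\to\infty$,
\[
M=\rho_n+\rho_a\exp\Big\{-\gamma_1N-\gamma_2\sqrt{N\log N}
+O\big(\sqrt{N/\log N}\big)\Big\}
\]
uniformly in $k$, $i$ and the sample sizes. Here $\gamma_1$ and $\gamma_2$ are explicit
functions of $p$, $a$ and $\ell/r$, bounded away from zero and infinity. If $N$ stays
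bounded, as it does for $i=1$ and $i=k$, then $M/\rho_a$ stays away from zero.

For example, take $p=0.5$ and five observations per population, and let $k\to\infty$.
An estimator of $\sigma_i$ can dominate the BSEE and be asymptotically as good at equal
scales as the pooled estimator based on all $5k$ observations. To first order, this is
possible exactly when there are at least about $4.11\log k$ populations below the $i$-th
and $1.14\log k$ above it. The risk at equal scales is then of order $1/k$, whereas the
risk of the estimator of \citet{kp} does not tend to zero.

Section \ref{sec2} treats known locations. It contains the new estimator, the lower
bound, the threshold and some numerical values. Section \ref{sec3} carries the results
over to unknown locations, and Section \ref{sec4} concludes.

\section{The best improvement when the location parameters are known}\label{sec2}

Here we may take all $\mu_j=0$. The sums $S_j=\sum_t X_{jt}\sim Gamma(n_j,\sigma_j)$ are
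independent and sufficient. As $L$ is convex, it is enough to consider nonrandomized
estimators based on $\uS=(S_1,\ldots,S_k)$. We write $S_+=\sum_jS_j$ and
$R(\us,\delta)=E_{\us}L(\delta/\sigma_i)$. The law at $\us=(1,\ldots,1)$ is denoted by
$P_0$.

The letters $c$ and $C$ denote positive constants that may change from line to line.
Unless stated otherwise, they depend only on $p$. The same holds for the constants implied
by $O(\cdot)$, by $\asymp$ (ratio between $c$ and $C$) and by the phrase ``for large $N$''.
Let
\[
\psi(u)=e^{-u}-1+u,\qquad I(\theta)=\theta-1-\log\theta .
\]

If $\Gamma_q\sim Gamma(q,1)$, then
\begin{equation}\label{Q}
Q_q(b):=EL(b\Gamma_q)=e^{-p}(1-pb)^{-q}-p(qb-1)-1\qquad(pb<1),
\end{equation}
and $Q_q(b)=\infty$ for $pb\ge1$. The minimizer and the minimum of this convex function are
\[
b_q=p^{-1}\big(1-e^{-p/(q+1)}\big),\qquad \rho_q=(q+1)\,\psi\big(p/(q+1)\big).
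\]
So the BSEE of $\sigma_i$ is $b_aS_i$, with constant risk $\rho_a$, and the pooled
estimator $W=b_nS_+$ has risk $\rho_n$ at equal scales. For $q\ge1$,
\begin{equation}\label{basic}
qb_q\asymp1,\qquad qb_q=1+O(1/q),\qquad \rho_q\asymp1/q,\qquad
\rho_q\le\rho_1<\psi(p)=L(0),
\end{equation}
where the last relation follows from the strict convexity of $\psi$. Define
\[
\cD=\Big\{\delta:\sup_{\us\in\Theta}R(\us,\delta)\le\rho_a\Big\},\qquad
R_0(\delta)=\sup_{\sigma_1=\cdots=\sigma_k}R(\us,\delta),\qquad
M=\inf_{\delta\in\cD}R_0(\delta).
\]
Thus $100(1-M/\rho_a)$ is the best PRRI over the BSEE that members of $\cD$ can guarantee
at equal scales. We call $\delta$ equivariant if $\delta(t\uS)=t\delta(\uS)$ for all $t>0$.
The next theorem is a standard reduction of Hunt--Stein type \citep[cf.][]{kiefer}. We
include a proof because two risk bounds must be preserved together.

\begin{theorem}\label{inv}
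(i) An equivariant estimator has risk at least $\rho_n$ at every $\us$.

(ii) For each $\delta\in\cD$ there is an equivariant $\delta'\in\cD$ with
$R_0(\delta')\le R_0(\delta)$. In particular, $M\ge\rho_n$.
\end{theorem}

\begin{proof}
(i) The sum $\Gamma=\sum_jS_j/\sigma_j\sim Gamma(n,1)$ is independent of $\uS/\Gamma$.
Hence $R(\us,\delta)=EQ_n\big(\delta(\uS/\Gamma)/\sigma_i\big)\ge\rho_n$.

(ii) Put $\delta_u(\uS)=e^{-u}\delta(e^u\uS)$, so that
$R(\us,\delta_u)=R(e^u\us,\delta)$. Since $|t|\le C\{1+L(t)\}$, the $\delta_u$ are bounded
in $L^1(P_0)$, and so are the averages $\bar\delta_j=j^{-1}\int_0^j\delta_u\,du$. By the
theorem of \citet{komlos}, every $L^1$-bounded sequence has a subsequence whose Ces\`aro
means converge almost everywhere. Let $\delta'$ be such a limit for $(\bar\delta_j)$.
Jensen's inequality and Fatou's lemma give $\delta'\in\cD$ and
$R_0(\delta')\le R_0(\delta)$. For fixed $u$ we have
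$E_0|(\bar\delta_j)_u-\bar\delta_j|\le C|u|/j$, so $\delta'_u=\delta'$ almost everywhere.
By Fubini's theorem, $\delta'/S_+$ agrees almost everywhere with a function of $\uS/S_+$.
\end{proof}

\subsection{Some preliminary results}

Suppose that $1<i<k$, and put
\[
w=\frac{\ell}{\ell+r},\qquad h=\frac1{\sqrt a},\qquad
s=\sqrt{\frac1\ell+\frac1r},\qquad \eps=\frac sh=\frac1{\sqrt N},\qquad
\tau=\sqrt{\log N}.
\]
We take $N$ to be large. Note that $s\le\eps=e^{-\tau^2/2}$ and $1/n\le s^2$.

Let $t_-<1<t_+$ be the roots of $L(t)=\rho_a$. By \eqref{basic} they lie in a compact
subset of $(0,\infty)$ that depends only on $p$. Since $L''\asymp1$ on bounded sets,
$|t_\pm-1|\asymp h$.

If the lower, $i$-th and upper populations have scales $y\le1\le z$, then $W$ is close to
$wy+(1-w)z$. For a given $D=\log(z/y)$, the largest loss of this value is
\begin{equation}\label{Lambda}
\Lambda(D)=\max\big\{L(we^{-D}+1-w),\ L(w+(1-w)e^{D})\big\}.
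\end{equation}
This loss reaches $\rho_a$ at the point $D=\Delta$ given by
\begin{equation}\label{Delta}
e^{-\Delta}=\max\Big\{\frac{1-w}{t_+-w},\ 1-\frac{1-t_-}{w}\Big\}.
\end{equation}

\begin{lemma}\label{lemL}
We have $\Delta\asymp h$. For $D\in[0,2\Delta]$ with $D\ne\Delta$,
$\{\Lambda(D)-\rho_a\}/(D-\Delta)\asymp h$.
\end{lemma}

\begin{proof}
The two arguments of $L$ in \eqref{Lambda} move monotonically away from $1$, and $\Delta$
is the first value of $D$ at which one of them reaches $t_-$ or $t_+$. They lie in
$[e^{-D},e^D]$ and their ratio is $e^D$. Hence
$\min\{\log t_+,-\log t_-\}\le\Delta\le\log(t_+/t_-)$, so $\Delta\asymp h$.

On $(0,2\Delta]$ the two functions in \eqref{Lambda} have orders $w^2D^2$ and
$(1-w)^2D^2$, and their derivatives have orders $w^2D$ and $(1-w)^2D$. Therefore
$\Lambda'(D)\asymp\Lambda(D)/D\asymp D$ almost everywhere. Integrating from $\Delta$ to
$D$ gives the result.
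\end{proof}

In particular, for large $N$,
\begin{equation}\label{range}
2s\tau\le\min\{\Delta,1\},\qquad 2\tau\le s^{-1/3}.
\end{equation}

Let $Y_0$ and $Z_0$ be the means of independent standard exponential samples of sizes
$\ell$ and $r$. The density of $V=\log(Z_0/Y_0)$ is proportional to $e^{-J(v)}$, where
\begin{equation}\label{J}
J(v)=(\ell+r)\log\{w+(1-w)e^v\}-rv
=\min_{\zeta}\big\{\ell I(e^{-\zeta})+rI(e^{v-\zeta})\big\}.
\end{equation}
The minimum is attained at $e^\zeta=w+(1-w)e^v$, so the minimizer lies between $0$ and $v$.
We have $J(0)=J'(0)=0$ and $s^2J''(v)=e^v\{w+(1-w)e^v\}^{-2}$. Consequently
\begin{equation}\label{J2}
e^{-|v|}\le s^2J''(v)\le e^{|v|},\qquad J(v)\ge\psi(|v|)/s^2 .
\end{equation}
We shall also use, for $u,v\ge0$,
\begin{equation}\label{psi}
\min\{u,u^2\}/3\le\psi(u)\le u^2/2,\qquad \psi(u+v)\le2\psi(u)+v^2 .
\end{equation}
The last inequality follows from convexity and from $\psi(2u)\le4\psi(u)$, which holds
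because $\psi'$ is concave.

\begin{lemma}\label{lemV}
Let $s\le1$.

(i) For $u\ge0$, $P(V>u)\le e^{-J(u)}$ and $P(V\le-u)\le e^{-\psi(u)/s^2}$.

(ii) For $0\le u\le s^{-1/3}$, $P(V>su)\asymp e^{-u^2/2}/(1+u)$.
\end{lemma}

\begin{proof}
By convexity, $J(u+v)\ge J(u)+J(v)$ when $u$ and $v$ have the same sign. Integrating over
$v$ and using \eqref{J2} gives (i).

By \eqref{J2} and \eqref{psi}, $\int e^{-J}\asymp s$. Also $J(sx)=x^2/2+O(1)$ for
$0\le x\le2s^{-1/3}$. Integrating over $u\le x\le u+1/(1+u)$ gives the lower bound in (ii).
The upper bound is trivial for $u\le1$. For $u>1$ it follows from
$J(su+sx)\ge J(su)+sJ'(su)x$ and $sJ'(su)\ge u/e$.
\end{proof}

\begin{lemma}\label{lemM}
Fix $C_1\ge1$. Let $U=\sum_j\beta_j\xi_j$ be a finite sum, where the $\xi_j$ are
independent standard exponentials and $0\le\beta_j\le C_1s^2$. Let $m\ge0$ satisfy
$|m-1|\le C_1h$ and $|EU-m|\le C_1s^2/h$. Then, for large $N$,
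\[
|EL(U)-L(m)|\le Cs^2,\qquad
\Big\|\int_m^U|L'(t)|\,dt\Big\|_2\le Chs,\qquad E\{U|L'(U)|\}\le Ch .
\]
Here the constants depend only on $p$ and $C_1$.
\end{lemma}

\begin{proof}
We have $|EU-m|\le Cs$ and $EU\le C$. For $2\le q\le8$, the $q$-th cumulant of $U$ is
$(q-1)!\sum_j\beta_j^q\le Cs^{2q-2}\le Cs^q$. Hence $E(U-m)^8\le Cs^8$. Once
$4|p|\beta_j\le1/2$, we also have
\[
Ee^{4|p|U}=\prod_j(1-4|p|\beta_j)^{-1}\le e^{8|p|EU}\le C .
\]
Thus $\|e^{|p|U}|U-m|^q\|_2\le Cs^q$ for $q=1,2$. Now $|L'(m)|\le Ch$, and
$|L'(t)-L'(m)|\le Ce^{|p|U}|U-m|$ for $t$ between $m$ and $U$. Integrating from $m$ to $U$
gives the first two bounds. Taking $t=U$ gives $\|L'(U)\|_2\le Ch$, and the third bound
follows since $\|U\|_2\le C$.
\end{proof}

Let $X\sim Gamma(a,1)$ be independent of $(Y_0,Z_0)$. By the \emph{three-group model} we mean
\begin{equation}\label{three}
Y=yY_0,\quad Z=zZ_0,\quad W=b_n(\ell Y+X+rZ),\qquad 0<y\le1\le z,
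\end{equation}
and we put $D=\log(z/y)$ and $m=wy+(1-w)z$. Then $L(m)\le\Lambda(D)$. If $D\le2\Delta$,
then $y$, $z$ and $m$ are $1+O(h)$, and
\[
EW-m=(nb_n-1)m+ab_n(1-m)=O\{(1+ah)/n\}=O(s^2/h).
\]
So for $D\le2\Delta$, Lemma \ref{lemM} applies to the pairs $(W,m)$ and $(Y,y)$.

We next bound the gain from truncating the BSEE from below. Let $F$ be the distribution
function of $b_aX$, and put
\begin{equation}\label{G}
G(y)=\rho_a-EL(\max\{b_aX,y\})=-\int_0^yL'(t)F(t)\,dt .
\end{equation}
This function increases on $(0,1]$. The integral representation and the sign change
argument in part (ii) below follow the method of \citet{kubokawa} and \citet{ks}.

\begin{lemma}\label{lemG}
(i) For $u\ge0$, $G(e^{-u})\ge ch^2e^{-4a\psi(u)}$.

(ii) For large $N$ and all $0<y\le1$, $EG(yY_0)\ge G(y)/6$.
\end{lemma}

\begin{proof}
(i) The density of $-\log(X/a)$ is $\{a^ae^{-a}/\Gamma(a)\}e^{-a\psi(v)}$, and the constant
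factor is at least $c/h$ by Stirling's formula. By \eqref{basic}, $ab_a\le e^{Ch}$.
Integrating the density over an interval of length $h$ and using \eqref{psi}, we get
\[
F(e^{-u-h})\ge ce^{-a\psi(u+Ch)}\ge ce^{-2a\psi(u)} .
\]
Since $L'\le0$ and $L''\ge c$ on $[0,1]$,
\[
G(e^{-u})\ge F(e^{-u-h})\{L(e^{-u-h})-L(e^{-u})\}\ge ch^2e^{-2u}e^{-2a\psi(u)} .
\]
It remains to note that $u\le1+a\psi(u)$.

(ii) Write $EG(yY_0)=H_1(y)-H_2(y)$, where $H_1(y)$ and $H_2(y)$ are the integrals of
$|L'(t)|F(t)P(yY_0>t)$ over $(0,1)$ and $(1,\infty)$. As $\ell\ge N$ is large,
$H_1(y)\ge P(Y_0>1)G(y)\ge G(y)/3$. Lemma \ref{lemM} and part (i) then give
\[
H_2(1)\le EL(Y_0)\le Cs^2\le H_1(1)/2 .
\]
The density of $\log Y_0$ is log-concave, and hence so is its survival function. Thus
$\chi(t)=P(yY_0>t)/P(Y_0>t)$ is nonincreasing in $t$. It follows that
\[
H_2(y)\le\chi(1)H_2(1)\le\chi(1)H_1(1)/2\le H_1(y)/2 ,
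\]
and so $EG(yY_0)\ge H_1(y)/2\ge G(y)/6$.
\end{proof}

\subsection{Improving upon the BSEE by pooling}

Let $Y=\ell^{-1}\sum_{j<i}S_j$ and $Z=r^{-1}\sum_{j>i}S_j$. We pool all the data unless
$Z/Y$ is large. For $0\le K\le\tau$, define
\begin{equation}\label{est}
\delta_K=\begin{cases}
b_nS_+, & \text{if } Z\le e^{d}Y,\\
\max\{b_aS_i,\,Y\}, & \text{otherwise,}
\end{cases}
\qquad d=\Delta+s\Big(\tau-\frac K\tau\Big).
\end{equation}
This is a preliminary test estimator in the sense of \citet{bancroft}. Its critical value
lies about $\tau$ standard errors \emph{beyond} the point $\Delta$ at which pooling can
become worse than the BSEE. Just past $\Delta$ the excess loss from pooling is small, and
rare rejections are enough to make up for it.

\begin{theorem}\label{upper}
There is a constant $K_1=K_1(p)>0$ such that, for large $N$ and all $K\in[K_1,\tau]$,
\[
R(\us,\delta_K)<\rho_a\quad\text{for every }\us\in\Theta,
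\qquad\text{and}\qquad R_0(\delta_K)\le\rho_n+2\rho_ae^{-J(d)} .
\]
\end{theorem}

\begin{proof}
By equivariance, take $\sigma_i=1$. Then $\ell Y=\sum_{j=1}^{\ell}\beta_j\xi_j$, with
independent standard exponentials $\xi_j$ and $0<\beta_j\le1$. So $Y=yY_0$, where
$Y_0=\ell^{-1}\sum\xi_j$ is independent of $y=\sum\beta_j\xi_j/\sum\xi_j\le1$. In the same
way $Z=zZ_0$, with $z\ge1$ independent of $Z_0$. Conditionally on $(y,z)$ we are in the
three-group model \eqref{three}, with $X=S_i$. It is therefore enough to show that the risk
$R$ in that model is less than $\rho_a$ for all $y\le1\le z$.

Let $A=\{Z\le e^dY\}=\{V\le d-D\}$. By \eqref{range},
$\Delta\le d\le d+s\tau\le2\Delta$. No constant below depends on $K$.

\medskip
\emph{Case 1: $u:=D-d\ge s\tau$.} Since $L\ge0$,
\[
R\le\rho_a-EG(Y)+E\{L(W)1_A\}.
\]
As $y\ge e^{-D}$ and $ad^2\le C$, Lemma \ref{lemG} and \eqref{psi} give
\[
EG(Y)\ge ch^2e^{-4a\psi(D)}\ge ch^2e^{-8a\psi(u)} .
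\]
On $A$, both $Y$ and $Z$ lie in $[e^{-d}Z_0,\,e^dY_0]$. Hence $W_-\le W\le W_+$ on $A$, where
\[
W_-=b_n\{X+(\ell+r)e^{-d}Z_0\},\qquad W_+=b_n\{X+(\ell+r)e^{d}Y_0\}.
\]
So $L(W)\le L(W_-)+L(W_+)$ on $A$. Lemma \ref{lemM}, applied to $W_\pm$ and their means
$1+O(h)$, gives $\|L(W_\pm)\|_2\le Ch^2$. By the Cauchy--Schwarz inequality and
Lemma \ref{lemV}(i),
\[
R-\rho_a\le h^2\big\{Ce^{-\psi(u)/(2s^2)}-ce^{-8a\psi(u)}\big\}.
\]
Here $8a=8/(Ns^2)\le1/(4s^2)$ and $\psi(u)/s^2\ge\tau^2/3$. Thus $R<\rho_a$ for large $N$.

\medskip
\emph{Case 2: $D<d+s\tau$.} Then $D\le2\Delta$. Put $x=(D-\Delta)/s$, so that $x<2\tau$, and
\[
\pi=P(A^c)=P\{V>s(\tau-K/\tau-x)\}.
\]
Since $X$ is independent of $(Y,Z)$,
\[
R=EL(W)+E\big[\{\rho_a-G(Y)-L(W)\}1_{A^c}\big].
\]
By Lemma \ref{lemM} and \eqref{G}, both $\|L(W)-L(m)\|_2$ and $\|G(Y)-G(y)\|_2$ are at most
$Chs$, and $EL(W)\le L(m)+Cs^2$. Therefore
\[
R-\rho_a\le(1-\pi)\{L(m)-\rho_a\}-\pi G(y)+Chs\sqrt\pi+Cs^2 .
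\]
Lemma \ref{lemG}(i) gives $G(y)\ge ch^2$, so $Chs\sqrt\pi\le\pi G(y)/2+Cs^2$. We obtain
\begin{equation}\label{key}
R-\rho_a\le(1-\pi)\{\Lambda(D)-\rho_a\}-ch^2\pi+Cs^2 .
\end{equation}

Suppose first that $x<-1/\tau$. Then $\Lambda(D)-\rho_a\le-chs/\tau$ by Lemma \ref{lemL}.
As $h^2\ge hs/\tau$, \eqref{key} gives $R-\rho_a\le hs(C\eps-c/\tau)$. This is negative for
large $N$.

Suppose next that $-1/\tau\le x<2\tau$, and write $x^+=\max\{x,0\}$. By \eqref{key},
Lemma \ref{lemL} and $\eps\le1/\tau$,
\begin{equation}\label{key2}
R-\rho_a\le h^2\{C\eps(x^++1/\tau)-c\pi\}.
\end{equation}
Let $x'=\min\{x,1\}$ and $v=\tau-K/\tau-x'$. Then $0\le v\le2\tau$ and
$v^2/2\le\tau^2/2-K-\tau x'+2$. Moreover $e^{\tau x'}\ge(1+\tau x^+)/4$, as one checks
separately on $[-1/\tau,0]$, $[0,1]$ and $[1,2\tau]$. Lemma \ref{lemV}(ii) now gives
\[
\pi\ge P(V>sv)\ge ce^K\frac{\eps}{\tau}e^{\tau x'}\ge ce^K\eps\,(x^++1/\tau).
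\]
So the right side of \eqref{key2} is negative once $K\ge K_1(p)$. This proves domination.

\medskip
\emph{The risk at equal scales.} Let $y=z=1$, so that $EL(W)=\rho_n$. Put $U=wY+(1-w)Z$.
The variables $X$, $U$ and $V$ are independent. On $A^c$ we have $Y<U$, and hence
$L(\max\{b_aX,Y\})\le L(b_aX)+L(U)$. By Lemmas \ref{lemV}(i) and \ref{lemM},
\[
R_0(\delta_K)-\rho_n\le\{\rho_a+EL(U)\}P(V>d)\le(\rho_a+Cs^2)e^{-J(d)}
\le2\rho_ae^{-J(d)}. \qedhere
\]
\end{proof}

\subsection{A lower bound for all improved estimators}

We now show that no member of $\cD$ does appreciably better than \eqref{est}. The proof
uses a change of measure between two parameter points, as in the constrained risk
inequalities of \citet{bl} and \citet{dr}. Those inequalities use the second moment of the
likelihood ratio. To obtain the exact exponent, we instead truncate the likelihood ratio
in the manner of the Neyman--Pearson lemma.

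\begin{theorem}\label{lower}
There is a constant $K_2=K_2(p)>0$ such that, for large $N$, every $\delta\in\cD$ satisfies
\[
R_0(\delta)\ge\rho_n+\rho_aN^{-3}
\exp\Big\{-J\Big(\Delta+s\Big(\tau+\frac{K_2}{\tau}\Big)\Big)\Big\}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{inv} we may take $\delta$ to be equivariant. Put $\eta=s^2/h\le1$ and
\[
B=\{|\delta-W|>\eta W\}.
\]
This event depends only on $\uS/S_+$.

\medskip
\emph{Step 1: the cost of $B$ at equal scales.} By \eqref{Q} and \eqref{basic},
\[
Q_n''(b)=p^2n(n+1)e^{-p}(1-pb)^{-n-2}\ge cn^2
\]
for $0\le b\le2b_n$ with $pb<1$. By convexity, $Q_n(b)\ge\rho_n+c\eta^2$ whenever
$|b-b_n|>\eta b_n$. Since $R_0(\delta)=E_0Q_n(\delta/S_+)$,
\begin{equation}\label{s1}
R_0(\delta)-\rho_n\ge c\eta^2P_0(B)=ch^2\eps^4P_0(B).
\end{equation}

\emph{Step 2: domination forces $B$ to occur under an alternative.} Let $D=\Delta+s/\tau$.
Choose $(y,z)$ to be $(1,e^D)$ or $(e^{-D},1)$, in such a way that $L(m)=\Lambda(D)$. Let
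$P_1$ be the law with $\sigma_j=y$ for $j<i$, $\sigma_i=1$ and $\sigma_j=z$ for $j>i$.
This point lies in $\Theta$, so $E_1L(\delta)\le\rho_a$. Lemmas \ref{lemL} and \ref{lemM} give
\[
E_1\{L(W)-L(\delta)\}\ge chs/\tau-Cs^2 .
\]
On $B$ we have $L(W)-L(\delta)\le L(W)$. On $B^c$, convexity gives
$L(W)-L(\delta)\le\eta W|L'(W)|$. By Lemma \ref{lemM} again,
\[
E_1\{L(W)-L(\delta)\}\le L(m)P_1(B)+Chs\sqrt{P_1(B)}+Ch\eta\le Ch^2P_1(B)+Cs^2 .
\]
Comparing the two bounds, we find that for large $N$
\begin{equation}\label{s2}
P_1(B)\ge c\eps/\tau .
\end{equation}

\emph{Step 3: change of measure.} Under $P_1$ the observations form two homogeneous groups
with scale ratio $e^D$. Their sizes are $(\ell+a,r)$ or $(\ell,r+a)$. Let $\tilde J$ and
$\tilde s\le s$ be the analogues of $J$ and $s$ for these sizes. Inserting the minimizer in
\eqref{J} into the corresponding formula for $\tilde J$, we get
\begin{equation}\label{Jt}
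\tilde J(v)\le J(v)+Cav^2\le J(v)+C,\qquad 0\le v\le2\Delta .
\end{equation}

Let $\tilde V$ be the logarithm of the ratio of the upper group mean to the lower group
mean. The vector $\uS/S_+$ is determined by $\tilde V$ and the proportions of the $S_j$
within the two groups. Under both $P_0$ and $P_1$ these proportions are independent of
$\tilde V$, and their law is the same. So, for events that depend only on $\uS/S_+$, the
likelihood ratio of $P_0$ to $P_1$ is
\[
\exp\{\tilde J(\tilde V-D)-\tilde J(\tilde V)\}.
\]
It decreases in $\tilde V$, because $\tilde J$ is convex.

Put $u=\tau+K'/\tau$ with a constant $K'>0$. For large $N$, Lemma \ref{lemV}(ii) gives
\[
P_1(\tilde V>D+su)\le P_0(\tilde V>\tilde su)\le Ce^{-K'}\eps/\tau ,
\]
where $C$ does not depend on $K'$. By \eqref{s2}, we can fix $K'=K'(p)$ so that this is at
most $P_1(B)/2$. On $\{\tilde V\le D+su\}$ the likelihood ratio is at least
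$e^{-\tilde J(D+su)}$, and $D+su\le2\Delta$ for large $N$. Hence, by \eqref{s2} and \eqref{Jt},
\[
P_0(B)\ge\tfrac12P_1(B)e^{-\tilde J(D+su)}\ge c\,\frac\eps\tau\,e^{-J(D+su)} .
\]
Substitute this in \eqref{s1}. For large $N$ we have
$ch^2\eps^5/\tau\ge\rho_a\eps^6=\rho_aN^{-3}$, so the theorem holds with $K_2=K'+1$.
\end{proof}

The two bounds together give the main result.

\begin{theorem}\label{main}
For each $p\ne0$ there is an $N_0$ such that, for all $k$, $i$ and $n_1,\ldots,n_k$ with
$N\ge N_0$,
\begin{equation}\label{exp}
\log\frac{\rho_a}{M-\rho_n}
=J(\Delta)+sJ'(\Delta)\sqrt{\log N}+O\Big(\sqrt{N/\log N}\Big).
\end{equation}
Here $\Delta$ and $J$ are given by \eqref{Delta} and \eqref{J}, $J(\Delta)\asymp N$ and
$sJ'(\Delta)\asymp\sqrt N$. All constants depend only on $p$. The same expansion holds
with $R_0(\delta_{K_1})$ in place of $M$.
\end{theorem}

\begin{proof}
By \eqref{J2}, $J''\asymp s^{-2}$ on $[0,2\Delta]$. Since $\Delta\asymp h$, this gives the
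orders of $J(\Delta)$ and $sJ'(\Delta)$. For $t=\tau+O(1/\tau)$, Taylor's formula gives
\[
J(\Delta+st)=J(\Delta)+sJ'(\Delta)\tau+O(\sqrt N/\tau)+O(\tau^2).
\]
Now apply Theorems \ref{upper} and \ref{lower}, noting that $M\le R_0(\delta_{K_1})$ and
$\tau^2=O(\sqrt N/\tau)$.
\end{proof}

The constants in the introduction are $\gamma_1=J(\Delta)/N$ and
$\gamma_2=sJ'(\Delta)/\sqrt N$. In the next two corollaries we also allow $i=1$ and $i=k$,
for which $N=0$.

\begin{corollary}\label{bounded}
For each $N_1$ there is a $c=c(p,N_1)>0$ such that $M\ge c\rho_a$ whenever $N\le N_1$.
Along any sequence of designs, the best PRRI at equal scales tends to $100$ if and only if
$N\to\infty$.
\end{corollary}

\begin{proof}
Let $q=\lceil2\max\{N_0,N_1\}\rceil$. Then $\min\{\ell,r\}\le2aN\le qa$. Add a population
at one or both ends of the ordering, if necessary, so that $\ell$ and $r$ become
$\max\{\ell,qa\}$ and $\max\{r,qa\}$. This cannot increase $M$, because an estimator may
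ignore the new data. The new value of $N$ lies in $[q/2,q]$, so \eqref{exp} gives
$M\ge c\rho_a$.

If $N\to\infty$, then $n/a\ge4N\to\infty$, so $\rho_n/\rho_a\to0$. By \eqref{exp},
$M/\rho_a\to0$.
\end{proof}

\begin{corollary}\label{threshold}
Consider a sequence of designs with $\lambda=\log(n/a)\to\infty$. Let
$\nu=\min\{\ell,r\}$. Put $\theta=1/t_+$ if $\ell\le r$ and $\theta=1/t_-$ otherwise, and let
\[
\nu_0=\frac{\lambda}{I(\theta)}-\frac{|\theta-1|}{I(\theta)^{3/2}}
\sqrt{\lambda\log\lambda}.
\]
There is a constant $C_0=C_0(p)$ with the following properties.

(i) If $\nu\ge\nu_0+C_0a\sqrt{\lambda/\log\lambda}$, then $\delta_{K_1}$ eventually
dominates the BSEE, and $R_0(\delta_{K_1})/\rho_n\to1$.

(ii) If $\nu\le\nu_0-C_0a\sqrt{\lambda/\log\lambda}$, then $M/\rho_n\to\infty$.
\end{corollary}

\begin{proof}
Let $\cE$ be the left side of \eqref{exp}, with $R_0(\delta_{K_1})$ in place of $M$ in
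part (i). Since $\rho_a/\rho_n\asymp e^\lambda$, we must show that $\cE-\lambda$ tends to
$+\infty$ in (i) and to $-\infty$ in (ii). Note that $I(\theta)\asymp1/a$,
$\nu_0\asymp a\lambda$ and $\nu/(2a)\le N\le\nu/a$.

We argue along subsequences. If $N/\lambda\to\infty$, only (i) can apply, and it follows
from $\cE\asymp N$. If $N/\lambda\to0$, only (ii) can apply. It follows from
Corollary \ref{bounded} when $N$ is bounded, and from $\cE=O(N)$ when $N\to\infty$.

There remains the case in which $N/\lambda$ has a finite positive limit. Since
$\cE\asymp N$, the same argument applies unless this limit lies in an interval $[c,C]$
depending only on $p$. So assume that $N\asymp\lambda$, and let $\nu'=\max\{\ell,r\}$.
Then $\nu/\nu'=O(\lambda e^{-\lambda})$.

The first entry in \eqref{Delta} attains the maximum exactly when
$w\le t_+(1-t_-)/(t_+-t_-)$, and this bound lies in $[c,1-c]$. So eventually the first
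entry is the maximum if $\ell\le r$, and the second is if $\ell>r$. At $v=\Delta$, the
minimizer in \eqref{J} then satisfies $e^{-\zeta}=\theta$ or $e^{\Delta-\zeta}=\theta$,
respectively. We also have $J'(v)=\ell(1-e^{-\zeta})=r(e^{v-\zeta}-1)$. In both cases,
therefore,
\[
J(\Delta)=\nu I(\theta)+\nu'I\Big(1+\frac{\nu}{\nu'}(1-\theta)\Big)=\nu I(\theta)+o(1),
\qquad J'(\Delta)=\nu|\theta-1| .
\]
Put $x=\nu I(\theta)\asymp\lambda$ and $\kappa=|\theta-1|/\sqrt{I(\theta)}\asymp1$. Since
$s^2=\nu^{-1}(1+\nu/\nu')$ and $\log N=\log\lambda+O(1)$, Theorem \ref{main} gives
\[
\cE=x+\kappa\sqrt{x\log\lambda}+O\big(\sqrt{\lambda/\log\lambda}\big).
\]
The function $x\mapsto x+\kappa\sqrt{x\log\lambda}$ has slope at least $1$. Its value at
$\nu_0I(\theta)=\lambda-\kappa\sqrt{\lambda\log\lambda}$ is $\lambda+O(\log\lambda)$. As
$aI(\theta)\asymp1$, both claims follow if $C_0$ is large enough.
\end{proof}

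\begin{remark}
For $i\ge2$, the improved BSEE of \citet{kp} is
$\max\{b_aS_i,\ b_n\sum_{j\le i}S_j\}$. Any estimator that is never smaller than $b_aS_i$
has risk at least $L(1+h)P(b_aX>1+h)$. The probability is positive for each $a$, and it
has a positive limit by the central limit theorem. The risk of such an estimator is
therefore at least $c\rho_a$, however large the other samples are. In the situation of
Corollary \ref{threshold}(i), $\delta_{K_1}$ has a risk at equal scales that is smaller by
a factor of order at least $n/a$.
\end{remark}

\begin{remark}
The choice $K=\tau$, that is $d=\Delta+s(\sqrt{\log N}-1)$, involves no unspecified
constant. By Theorem \ref{upper}, the resulting estimator dominates the BSEE for large $N$.
It attains the first two terms of \eqref{exp}, with remainder $O(\sqrt N)$.
\end{remark}

\subsection{A numerical illustration}

Let all samples have the same fixed size $a$, and let $k\to\infty$, so that
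$\lambda=\log k$. Put $\alpha_L=1/\{aI(1/t_+)\}$ and $\alpha_R=1/\{aI(1/t_-)\}$. By
Corollary \ref{threshold}, $M/\rho_n\to1$ if
\[
\liminf\frac{i-1}{\log k}>\alpha_L\qquad\text{and}\qquad
\liminf\frac{k-i}{\log k}>\alpha_R .
\]
If the upper limit of either ratio is less than the corresponding constant, then
$M/\rho_n\to\infty$. Table \ref{tab} gives these constants for the two values of $p$ used
by \citet{kp}. The entries are rounded values of the formulas, not simulation results.

\begin{table}[ht]
\centering
\caption{First-order threshold constants for equal sample sizes.}\label{tab}
\vspace{.2cm}
\begin{tabular}{c cccc cccc}
\hline\hline
 & \multicolumn{4}{c}{$p=0.5$} & \multicolumn{4}{c}{$p=-0.5$}\\
$a$ & $t_-$ & $t_+$ & $\alpha_L$ & $\alpha_R$ & $t_-$ & $t_+$ & $\alpha_L$ & $\alpha_R$\\
\hline
3  & 0.489 & 1.471 & 5.08 & 1.01 & 0.510 & 1.533 & 4.19 & 1.16\\
5  & 0.583 & 1.390 & 4.11 & 1.14 & 0.600 & 1.429 & 3.53 & 1.28\\
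10 & 0.693 & 1.292 & 3.31 & 1.31 & 0.704 & 1.312 & 2.97 & 1.44\\
\hline\hline
\end{tabular}
\end{table}

We note two features.
\begin{enumerate}
\item In every case shown, more populations are needed below the component of interest
than above it.
\item The asymmetry decreases as $a$ grows. Both constants tend to $2$ as $a\to\infty$,
for every $p$, because $|t_\pm-1|\sim a^{-1/2}$.
\end{enumerate}

\section{The best improvement when the location parameters are unknown}\label{sec3}

Now let $\underline\mu=(\mu_1,\ldots,\mu_k)\in\mathbb R^k$ be unknown, and suppose that
every $n_j\ge2$. Let $\underline X$ be the vector of the sample minima $X_{j(1)}$, and let
$\underline T$ have components $T_j=\sum_t(X_{jt}-X_{j(1)})$. The pair
$(\underline X,\underline T)$ is sufficient. Its $2k$ components are independent, and
$T_j\sim Gamma(n_j-1,\sigma_j)$. The BAEE of $\sigma_i$ is $b_{n_i-1}T_i$, with risk
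$\rho_{n_i-1}$.

Let $\cD'$ be the class of all estimators whose risk is at most $\rho_{n_i-1}$ on
$\mathbb R^k\times\Theta$, and let
\[
M'=\inf_{\delta\in\cD'}\ \sup_{\underline\mu,\ \sigma_1=\cdots=\sigma_k}
R(\underline\mu,\us,\delta).
\]

\begin{theorem}\label{unknown}
The value $M'$ equals the value $M$ of Section \ref{sec2} for the sample sizes
$n_1-1,\ldots,n_k-1$.
\end{theorem}

\begin{proof}
For estimators based on $\underline T$ alone, the problem is that of Section \ref{sec2}
with these sample sizes. Hence $M'\le M$.

Conversely, let $\delta\in\cD'$, and put
$\delta_u(\underline X,\underline T)=\delta(\underline X+u,\underline T)$ for
$u\in\mathbb R^k$. Let $\bar P$ be the law of $(\underline X,\underline T)$ when
$\us=(1,\ldots,1)$ and $\underline\mu$ is a standard normal vector. This law is equivalent
to Lebesgue measure on $\mathbb R^k\times(0,\infty)^k$. Since the risk of $\delta$ is
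bounded, the $\delta_u$ are bounded in $L^1(\bar P)$.

Apply the theorem of Koml\'os to $\bar\delta_j=j^{-k}\int_{[0,j]^k}\delta_u\,du$, and call
the limit $\delta'$. Jensen's inequality and Fatou's lemma give
\[
R(\underline\mu,\us,\delta')\le\sup_{\underline\mu'}R(\underline\mu',\us,\delta)
\qquad\text{for all }\underline\mu\text{ and }\us\in\Theta .
\]
For fixed $u$, $(\bar\delta_j)_u-\bar\delta_j\to0$ in $L^1(\bar P)$, so $\delta'_u=\delta'$
almost everywhere. By Fubini's theorem, $\delta'$ agrees almost everywhere with a function
of $\underline T$. Thus $M\le M'$.
\end{proof}

\begin{corollary}
With unknown locations and all $n_j\ge2$, Theorems \ref{upper}, \ref{lower} and \ref{main}
and Corollaries \ref{bounded} and \ref{threshold} remain true after the following changes.
Replace $S_j$ by $T_j$, $n_j$ by $n_j-1$, the BSEE by the BAEE, and $(\cD,M)$ by
$(\cD',M')$, and take the supremum in $R_0$ over $\underline\mu$ as well.
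\end{corollary}

In particular, Table \ref{tab} applies to samples of common size $a+1$ when the locations
are unknown.

\section{Conclusion}\label{sec4}

We have studied how far the usual estimator of an ordered exponential scale parameter can
be improved at equal scales, under the linex loss, without raising its risk anywhere. For
large $N$, the gap to the pooled risk is exponentially small, and a preliminary test
estimator attains the first two terms of the optimal exponent. As $n/a\to\infty$, full
pooled efficiency requires an amount of data of order $a\log(n/a)$ on each side, and the
threshold is sharp. For the two extreme components the PRRI at equal scales stays bounded
away from $100$. These conclusions hold for known and for unknown locations.

We have not computed the constants $N_0$ and $K_1$, and for bounded $N$ we have found only
the order of $M$. The optimality of \eqref{est} concerns the risk at equal scales. We do
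not claim that it is admissible, or that it dominates earlier improved estimators on all
of $\Theta$.

\end{document}
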